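\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\D{\mathcal D}
\def\cP{\mathcal P}
\def\cN{\mathcal N}
\def\cL{\mathcal L}
\def\cW{\mathcal W}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\fm{\mathfrak m}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Exact Equilibria and the Optimal Deviation Rate for\\ Mean-Variance Stackelberg Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
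An informed leader, who samples her trades on a time grid $\D$, and an uninformed follower, who filters the drift from prices, select mean-variance portfolios under relative performance concerns. For one stock and a two-point prior, Huang and Zhu found a Gaussian policy from which the leader gains at most $C_K|\D|^{3/2}$ by deviating within a Wasserstein ball of radius $K$. We show that her gain is at most $C|\D|^3$ over \emph{all} deviations, for any number of stocks and any prior with bounded support. Apart from a degenerate case in which the gain is zero, the exponent $3$ is optimal among all Markov policies fixed independently of the grid. A policy adapted to the grid removes the gain entirely: given the follower's response, the leader has a unique \emph{exact} equilibrium on every grid and for every sub-Gaussian prior, and we give a formula for it. Finally, we let the follower learn from the leader's trades by Bayes' rule. For one stock, a Gaussian prior and fine uniform grids, and under a nondegeneracy condition, we construct an approximate equilibrium in which the leader's gain is again cubic, locally uniformly in the state.
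\end{abstract}

\section{Introduction}
An investor who knows more than her competitor has reason to add noise to her trades, and she can draw fresh noise only finitely often. Her policy, however, is usually computed in an idealized model where noise is drawn continuously. This paper determines how far such a policy is from equilibrium when it is run on an actual time grid, and whether a better one exists.

We work in the Stackelberg game of Huang and Zhu \cite{HZ}, which brings asymmetric information into the portfolio game of Huang and Sun \cite{HS}. Investor 1 (the ``leader'') knows the stock drift and samples her positions from a stochastic policy on a grid $\D$ with mesh $|\D|$. Investor 2 (the ``follower'') estimates the drift from prices and reacts to the positions he observes. Each applies a mean-variance criterion to wealth measured against the average wealth of the two, and investor 1 also earns an entropy reward. The criteria are time-inconsistent, so each investor looks for an intrapersonal equilibrium. For one stock whose drift has two possible values, \cite{HZ} derives the follower's response and then obtains a Gaussian policy $\hat\Pi$ for the leader from exploratory control \cite{WZZ,DDJ}. The main result there, \cite[Theorem 4.2]{HZ}, says that at every date and state,
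\begin{equation}\label{old}
(\text{gain from deviations within Wasserstein distance $K$ of }\hat\Pi)\ \le\ C_K|\D|^{3/2},
\end{equation}
where $C_K$ grows like $K^2$. To our knowledge, this is the best bound available for the game. It leaves open whether the ball is needed, what the true exponent is, and whether the leader has an exact equilibrium. We answer these questions, with $d$ stocks and a general prior.

We begin with the follower. For any sub-Gaussian prior, his response can be written with a single Gaussian convolution (Theorem~\ref{thm:follower}). It has the myopic-plus-hedging form of Basak and Chabakauri \cite{BC} and reduces to the response in \cite{HZ} for a two-point prior.

Given this response, we study the leader directly on the grid. Her loss from any action law is the sum of a quadratic term in its mean and a relative entropy (Lemma~\ref{lem:one}). This yields a unique exact equilibrium $\Pi^\D$ on every grid, which lies within $O(|\D|)$ of $\hat\Pi$ (Theorem~\ref{thm:exact}). The backward recursion for its mean is that of time-consistent mean-variance selection without randomization; see \cite{BC} and Czichowsky \cite[Lemma 3.2]{Cz}, who also relates it to the hedging method of F\"ollmer and Schweizer \cite{FS}. First-order convergence of discrete equilibria was recently proved by Desmettre \cite{De} for uniformly elliptic diffusions with compact action sets and bounded payoffs, on fine uniform grids. Those assumptions fail here, and our grids are arbitrary.

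The same loss formula gives our improvement of \eqref{old}. For every prior with bounded support, Theorem~\ref{thm:cubic} shows that
\begin{equation}\label{new}
(\text{gain from arbitrary deviations from }\hat\Pi)\ \le\ C|\D|^{3},
\end{equation}
and it identifies the leading coefficient on uniform grids. For other sub-Gaussian priors, \eqref{new} holds with a polynomial weight in the state. The best reply differs from $\hat\Pi$ by $O(|\D|)$, and the gain is the square of this error times the length of one step. Dong, Wang and Zhou \cite{DWZ} use the same squaring effect in the opposite direction: they assess discrete equilibria in continuous time, for finite-state chains with nonexponential discounting. Weak error bounds for sampled policies, such as those of \cite{JOZ}, concern the value of a fixed policy and are too coarse to give \eqref{new}.

Could another policy do better? The equilibrium notion of \cite{HZ} asks one policy to serve all grids. Theorem~\ref{thm:optimal} shows that no such Markov policy achieves an exponent above $3$, unless the excess return and the leader's relative concern both vanish. The policy may be non-Gaussian and may depend on both wealth levels in a merely measurable way. Moreover, no wealth-independent policy other than $\hat\Pi$ achieves any exponent above $1$.

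In all of the above, as in \cite{HZ}, investor 2 draws no inference from investor 1's trades. Our last result lifts this restriction for one stock and a Gaussian prior. Investor 2 then filters both prices and trades, so investor 1 can move his beliefs by deviating. On fine uniform grids, and under a nondegeneracy condition, Theorem~\ref{thm:bayes} gives explicit linear strategies, in the tradition of Kyle \cite{Ky}, for which her gain is still of order $|\D|^3$ at each state.

Section~\ref{sec:setup} describes the game, and Section~\ref{sec:follower} solves the follower's problem. Section~\ref{sec:leader} contains the exact equilibrium (Section~\ref{sec:exact}), the cubic bound (Section~\ref{sec:cubic}) and its optimality (Section~\ref{sec:optimal}). Section~\ref{sec:bayes} treats learning from trades. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{The Setup}\label{sec:setup}
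Let $W$ be a $d$-dimensional Brownian motion and $\mu$ an independent random vector. The interest rate is $r$, and the stock prices satisfy $dS^j=S^j(\mu^j\,ds+(\sigma\,dW)^j)$ on $[0,T]$, where $\sigma$ is an invertible matrix. Set
\[
\vt:=\sigma^{-1}(\mu-r\bm 1),\qquad Y(s):=\vt s+W(s).
\]
Observing $S$ is equivalent to observing $Y$. Investor 1 knows $\vt$, while investor 2 knows only its law $\rho$. We assume throughout that $\rho$ is not a point mass and is sub-Gaussian:
\begin{equation}\label{subG}
\int e^{\eps_0|v|^2}\rho(dv)<\infty\quad\text{for some }\eps_0>0.
\end{equation}
Given the prices up to time $t$, with $Y(t)=y$, the posterior law and posterior mean of $\vt$ are
\[
\rho_{t,y}(dv)=\frac{e^{v\cdot y-t|v|^2/2}}{L(t,y)}\rho(dv),\qquad \theta(t,y)=\nabla\log L(t,y),\qquad\text{where } L(t,y):=\int e^{v\cdot y-t|v|^2/2}\rho(dv).
\]
The innovation $d\widehat W=dY-\theta(s,Y)\,ds$ is a Brownian motion in the filtration of $Y$; see, e.g., \cite{BGP,EKV}.

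We write $u_j$ for $\sigma^\top$ times the vector of discounted amounts held by investor $j$, so that discounted wealth follows $dX_j=u_j\cdot dY$. Investor $j$ has risk aversion $\gamma_j>0$ and relative concern $\lambda_j\in[0,1)$, and evaluates
\[
Z_j:=X_j-\lambda_j(X_1+X_2)/2.
\]

\begin{remark}\label{rem:O}
We write $f=O(\eps)$ if $|f|\le C(1+|y|)^q\eps$, where $C$ and $q$ depend only on the model data and the realized $\vt$, and where $q=0$ whenever $\rho$ has bounded support. In particular, $C$ and $q$ do not depend on the grid, the date, the state or the policy.
\end{remark}

\subsection{Randomization of Actions}
A grid $\D=\{t_i\}_{i=0}^n$, with $0=t_0<\dots<t_n=T$, has steps $h_i:=t_{i+1}-t_i$ and mesh $|\D|:=\max_ih_i$. We denote by $\Delta W_i$ and $\Delta Y_i$ the increments over $[t_i,t_{i+1}]$. At $t_i$, investor 1 draws an action $a_i\in\R^d$, using fresh independent randomness, and holds
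\[
u_1=a_i/\chi\ \text{ on }[t_i,t_{i+1}),\qquad\text{where }\chi:=\frac{2-\lambda_1-\lambda_2}{2-\lambda_2}>0.
\]
Let $\cP$ be the set of laws on $\R^d$ with a finite second moment and a density of finite entropy $H(\nu):=-\int\nu\log\nu$. Laws of entropy $-\infty$ are never profitable, so we omit them. For $\nu\in\cP$, let $\fm^\nu$ be its mean and $\nu^\circ$ its centered translate. We write $\cW_2$ for the Wasserstein-2 distance and $\KL$ for relative entropy.

\begin{definition}
A Markov policy is a Borel map $(t,\bm x,y)\mapsto\Pi_t(\bm x,y)\in\cP$ on $[0,T)\times\R^2\times\R^d$. On a grid $\D$, it prescribes $a_i\sim\Pi_{t_i}(X_1(t_i),X_2(t_i),Y(t_i))$. We require
\begin{equation}\label{adm}
\E\sum_{k\ge i}\big(|a_k|^2+|H(\Pi_{t_k})|\big)<\infty
\end{equation}
on every grid and from every date $t_i$ and state. A policy on $\D$ is defined in the same way, for the single grid $\D$. A policy is wealth-independent if it does not depend on $\bm x$.
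\end{definition}

Policies may depend on $\vt$, which investor 1 knows.

\subsection{Objectives of the Two Investors}
\subsubsection{The Follower's Problem}
As in \cite{HZ}, investor 2 treats $u_1$ as a given right-continuous step function $\alpha$. From the state $(t,\bm x,y)$, he evaluates
\[
J_2^{(\alpha)}(t,\bm x,y;u_2):=\E[Z_2(T)]-\frac{\gamma_2}{2}\Var[Z_2(T)],
\]
where $Y(s)=y+\vt(s-t)+W(s)-W(t)$ and $\vt\sim\rho_{t,y}$.

\begin{definition}[{\cite[Definition 2.4]{HZ}; cf.\ \cite{BKM}}]\label{def:follower}
Let $u_2$ be a feedback function of the time, the state and the current value of $u_1$. Let $u_2^{\eps,v}$ equal $v\in\R^d$ on $[t,t+\eps)$ and $u_2$ afterwards. We call $u_2$ an intrapersonal equilibrium of investor 2 if, for all $t<T$, $\bm x$, $y$, $\alpha$ and $v$,
\begin{equation}\label{weak}
\limsup_{\eps\downarrow0}\frac{J_2^{(\alpha)}(t,\bm x,y;u_2^{\eps,v})-J_2^{(\alpha)}(t,\bm x,y;u_2)}{\eps}\le0.
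\end{equation}
\end{definition}

\subsubsection{The Leader's Problem}
Investor 1 anticipates the response of investor 2 and computes with the true value of $\vt$. We write $\E_{t,y}$ for her expectation given $Y(t)=y$, suppressing the initial wealth. For an entropy weight $\lambda_0>0$, her objective is
\[
J_1^\D(t_i,\bm x,y;\Pi):=\E_{t_i,y}\Big[Z_1(T)+\lambda_0\sum_{k\ge i}h_kH(\Pi_{t_k})\Big]-\frac{\gamma_1}{2}\Var_{t_i,y}[Z_1(T)].
\]
Let $\nu\oplus\Pi$ use $\nu\in\cP$ at $t_i$ and $\Pi$ afterwards; its value is $-\infty$ if \eqref{adm} fails. For $K\in(0,\infty]$, the gain from deviation is
\[
G_K^\D(t_i,\bm x,y;\Pi):=\sup_{\nu\in\cP:\ \cW_2(\nu,\Pi_{t_i}(\bm x,y))<K}J_1^\D(t_i,\bm x,y;\nu\oplus\Pi)-J_1^\D(t_i,\bm x,y;\Pi).
\]

\begin{definition}\label{def:leader}
A policy $\Pi$ on $\D$ is an exact equilibrium if $G_\infty^\D(\,\cdot\,;\Pi)=0$ at all dates and states. For $\kappa>0$, a Markov policy $\Pi$ is a $(K,\kappa)$-equilibrium if there is a constant $C$ such that $G_K^\D(\,\cdot\,;\Pi)\le C|\D|^{1+\kappa}$ for all grids, dates and states.
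\end{definition}

\begin{remark}
The model of \cite{HZ} is the case where $d=1$ and $\rho$ has two atoms. Its state variable, the posterior probability $p\in(0,1)$, is in bijection with $y$ at each time. Its actions differ from ours by the factor $\sigma\chi$, which shifts $H$ by a constant and rescales $K$. An equilibrium ``of order $K$'' in \cite[Definition 2.7]{HZ} is thus a $(K,\kappa)$-equilibrium for some $\kappa>0$, and \cite[Theorem 4.2]{HZ} provides a $(K,\frac12)$-equilibrium for each finite $K$.
\end{remark}

\section{The Follower's Optimization Problem}\label{sec:follower}
The follower's response is built from the two functions
\begin{align}
g(t,y)&:=\frac{2}{\gamma_2}\Big(\log L(t,y)-\E\big[\log L(T,y+W(T-t))\big]\Big),\notag\\
\hat u(t,y)&:=\frac{\theta(t,y)}{\gamma_2}-\nabla g(t,y)=\frac1{\gamma_2}\Big(2\,\E\big[\theta(T,y+W(T-t))\big]-\theta(t,y)\Big).\label{hatu}
\end{align}
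We collect their properties in a lemma, proved in Appendix~\ref{pf:reg}.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(i)] The functions $\theta$ and $\hat u$ are smooth on $[0,T]\times\R^d$. They, and each of their partial derivatives, are $O(1)$.
\item[(ii)] We have $g(t,y)=\gamma_2^{-1}\E\int_t^T|\theta(s,y+W(s-t))|^2ds$. If $Y(t)=y$, then
\begin{equation}\label{decomp}
\int_t^T\hat u(s,Y(s))\cdot dY(s)=g(t,y)+\frac1{\gamma_2}\int_t^T\theta(s,Y(s))\cdot d\widehat W(s).
\end{equation}
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:follower}
The following strategy is an intrapersonal equilibrium of investor 2:
\begin{equation}\label{hatu2}
\hat u_2(s):=\frac{2}{2-\lambda_2}\hat u(s,Y(s))+\frac{\lambda_2}{2-\lambda_2}u_1(s).
\end{equation}
\end{theorem}

\begin{proof}
Under $\hat u_2$ we have $dZ_2=\hat u\cdot dY$. A deviation to $v$ on $[t,t+\eps)$ adds $I:=\int_t^{t+\eps}w\cdot dY$ to $Z_2(T)$, where $w:=(1-\lambda_2/2)v-\lambda_2\alpha/2-\hat u$. The processes $w$ and $\theta$ have bounded moments of every order. Put $I':=\int_t^{t+\eps}w\cdot\theta\,ds$, so that $\E I=\E I'$. By \eqref{decomp} and It\^o's isometry, the objective changes by
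\begin{equation}\label{followergain}
\E I-\Cov\Big(I,\int_t^T\theta\cdot d\widehat W\Big)-\frac{\gamma_2}{2}\Var I=-\E\Big[I'\int_t^{t+\eps}\theta\cdot d\widehat W\Big]-\frac{\gamma_2}{2}\Var I.
\end{equation}
By the Cauchy--Schwarz inequality, this is at most a constant times $\eps^{3/2}$.
\end{proof}

For $d=1$ and a two-point prior, Lemma~\ref{lem:reg}(ii) identifies $g$ with the function $a_2$ of \cite[Appendix A.1]{HZ}. Since $\partial p/\partial y$ is the diffusion coefficient of the posterior probability, \eqref{hatu2} is then the strategy of \cite[Theorem 3.1]{HZ}, written in our units.

\section{The Leader's Optimization Problem}\label{sec:leader}
Throughout this section, $\vt\in\R^d$ is fixed and investor 2 uses \eqref{hatu2}. Define
\[
\psi:=\frac{\lambda_1}{2-\lambda_2}\hat u,\qquad \phi:=\vt\cdot\psi,\qquad \cL:=\partial_t+\vt\cdot\nabla+\frac12\sum_j\partial_{y_j}^2 .
\]
Starting from $Z_1(t_i)=z$, we have
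\begin{equation}\label{Z1}
Z_1(T)=z+\sum_{k\ge i}a_k\cdot\Delta Y_k-F_i,\qquad F_i:=\int_{t_i}^T\psi(s,Y(s))\cdot dY(s).
\end{equation}
In this notation, the policy of \cite{HZ} and its extension to our setting read
\begin{equation}\label{hatPi}
\hat\Pi_t(y):=\cN\Big(\hat m(t,y),\frac{\lambda_0}{\gamma_1}I_d\Big),\qquad \hat m(t,y):=\frac{\vt}{\gamma_1}+\psi(t,y).
\end{equation}

\subsection{The Exact Equilibrium on a Grid}\label{sec:exact}
We first solve a one-period problem. Part (ii) of the next lemma, whose proof is in Appendix~\ref{pf:one}, explains why the radius $K$ will not matter.

\begin{lemma}\label{lem:one}
Let $h>0$. Let $N\in\R^d$ and $B\in\R$ be square-integrable, with $Q:=\Cov(N)$ invertible. For $A\sim\nu\in\cP$ independent of $(N,B)$, put
\[
\Phi(\nu):=\E[A\cdot N+B]-\frac{\gamma_1}{2}\Var[A\cdot N+B]+\lambda_0hH(\nu).
\]
\begin{itemize}
\item[(i)] The unique maximizer of $\Phi$ is $\nu^*=\cN(m^*,\Sigma^*)$, where
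\[
m^*:=Q^{-1}\Big(\frac{\E N}{\gamma_1}-\Cov(N,B)\Big),\qquad\Sigma^*:=\frac{\lambda_0h}{\gamma_1}\big(\E[NN^\top]\big)^{-1}.
\]
The loss $\ell(\nu):=\Phi(\nu^*)-\Phi(\nu)$ equals
\begin{equation}\label{loss}
\ell(\nu)=\frac{\gamma_1}{2}(\fm^\nu-m^*)^\top Q(\fm^\nu-m^*)+\lambda_0h\KL\big(\nu^\circ\,\|\,\cN(0,\Sigma^*)\big).
\end{equation}
\item[(ii)] If $Q=hI_d$, then for every $K\in(0,\infty]$,
\[
\cW_2^2(\nu,\nu^*)\le\frac{2\ell(\nu)}{\gamma_1h}\qquad\text{and}\qquad\sup_{\cW_2(\nu',\nu)<K}\Phi(\nu')-\Phi(\nu)\ge\min\Big\{\ell(\nu),\frac{\gamma_1hK^2}{4}\Big\}.
\]
\end{itemize}
\end{lemma}

Suppose that the policy after $t_i$ is wealth-independent, with means $m_k(y)$ for $k>i$. Then $a_i$ has no influence on later actions. By \eqref{Z1}, Lemma~\ref{lem:one} applies with $N=\Delta Y_i$, $h=h_i$ and $Q=h_iI_d$. The unique best reply at $t_i$ is therefore $\cN(b_i(y),\Sigma_i)$, where
\begin{equation}\label{reply}
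\begin{aligned}
b_i(y)&=\frac{\vt}{\gamma_1}+\frac1{h_i}\E_{t_i,y}\Big[\Delta W_i\Big(F_i-\sum_{k>i}h_k\,\vt\cdot m_k(Y(t_k))\Big)\Big],\\
\Sigma_i&=\frac{\lambda_0}{\gamma_1}\big(I_d+h_i\vt\vt^\top\big)^{-1}.
\end{aligned}
\end{equation}
To solve this recursion and compare it with \eqref{hatPi}, we introduce
\[
\Lambda_k:=\prod_{j=k}^{n-1}(1-\vt\cdot\Delta W_j),\qquad R_k:=\int_{t_k}^{t_{k+1}}\big(\psi(s,Y(s))-\psi(t_k,Y(t_k))\big)\cdot dY(s),
\]
with $\Lambda_n:=1$. Note that
\begin{equation}\label{Fsplit}
F_i=\sum_{k\ge i}\big(\psi(t_k,Y(t_k))\cdot\Delta Y_k+R_k\big).
\end{equation}
The effect of the residuals $R_k$ is measured by
\[
D_i(y):=\frac1{h_i}\E_{t_i,y}\Big[\Delta W_i\sum_{k\ge i}R_k\Big],\qquad \widetilde D_i(y):=\frac1{h_i}\E_{t_i,y}\Big[\Delta W_i\,\Lambda_{i+1}\sum_{k\ge i}R_k\Big].
\]
Despite the factor $1/h_i$, both are small on every fine grid, however uneven. The proof is in Appendix~\ref{pf:D}.

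\begin{lemma}\label{lem:D}
\begin{itemize}
\item[(i)] On every grid, $D_i=O(|\D|)$ and $\widetilde D_i=O(|\D|)$.
\item[(ii)] On a uniform grid with step $h$, $D_i(y)=\frac h2\Psi(t_i,y)+O(h^2)$, where
\[
\Psi(t,y):=\cL\psi(t,y)+\E_{t,y}\big[\nabla\phi(T,Y(T))\big].
\]
\item[(iii)] If $\vt=0$, then $\widetilde D_i(y)=\frac{h_i}{2}\cL\psi(t_i,y)+O(h_i^2)$ on every grid.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:exact}
Given the response \eqref{hatu2}, investor 1 has exactly one exact equilibrium on each grid $\D$. It is $\Pi^\D_{t_i}(y)=\cN(m_i^\D(y),\Sigma_i)$, with $\Sigma_i$ as in \eqref{reply} and
\begin{equation}\label{mD}
m_i^\D(y)=\frac{\vt}{\gamma_1}+\frac1{h_i}\E_{t_i,y}\big[\Delta W_i\,\Lambda_{i+1}F_i\big].
\end{equation}
Moreover, $m_i^\D=\hat m(t_i,\cdot)+\widetilde D_i$ and $\cW_2\big(\Pi^\D_{t_i}(y),\hat\Pi_{t_i}(y)\big)=O(|\D|)$.
\end{theorem}

\begin{proof}
Insert \eqref{Fsplit} into \eqref{mD}. The terms $\psi(t_k,Y(t_k))\cdot\Delta Y_k$ with $k>i$ contribute nothing, because $\E[(1-\vt\cdot\Delta W_k)\Delta Y_k]=0$. The term with $k=i$ contributes $\psi(t_i,y)$. Hence $m_i^\D=\hat m(t_i,\cdot)+\widetilde D_i$. Lemma~\ref{lem:D}(i) and the formula for $\Sigma_i$ now give the bound on $\cW_2$, as well as \eqref{adm}.

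We proceed by backward induction. Suppose that $\Pi^\D$ is the only exact equilibrium at the dates after $t_i$, which is vacuous for $i=n-1$. The equilibrium condition at $t_i$ then holds if and only if the policy there is $\cN(b_i,\Sigma_i)$, with $m_k=m_k^\D$ in \eqref{reply}. It remains to check that $b_i=m_i^\D$.

Let $\cF_t$ denote investor 1's information at time $t$. For $k>i$, the variable $\Lambda_{k+1}-\Lambda_k=(\vt\cdot\Delta W_k)\Lambda_{k+1}$ has mean zero given $\cF_{t_k}$, and $F_i-F_k$ is $\cF_{t_k}$-measurable. Thus
\[
h_k\,\vt\cdot\Big(m_k^\D(Y(t_k))-\frac{\vt}{\gamma_1}\Big)=\E_{t_i,y}\big[(\Lambda_{k+1}-\Lambda_k)F_i\mid\cF_{t_k}\big].
\]
Multiply by $\Delta W_i$, take expectations and sum over $k>i$. The right-hand side telescopes to $\E_{t_i,y}[\Delta W_i(1-\Lambda_{i+1})F_i]$, and so \eqref{reply} becomes \eqref{mD}.
\end{proof}

The mean \eqref{mD} consists of the myopic demand $\vt/\gamma_1$ and the discrete hedge of the follower's gains $F_i$ in the sense of \cite{FS}, with $\Lambda$ as the signed martingale density. The covariance is smaller than that of $\hat\Pi$ in the direction of $\vt$. The reason is that noise held for a positive time also randomizes the expected return, a risk that continuous sampling averages away.

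\begin{remark}
The induction does not use the Markov property of a competing equilibrium. Uniqueness therefore persists among policies that depend on the whole history, provided that optimality is required after every history.
\end{remark}

\subsection{A Cubic Bound over All Deviations}\label{sec:cubic}
We can now compute the gain under $\hat\Pi$ exactly.

\begin{theorem}\label{thm:cubic}
For every grid, date and state,
\begin{equation}\label{gain}
G_\infty^\D(t_i,\bm x,y;\hat\Pi)=\frac{\gamma_1h_i}{2}|D_i(y)|^2+\frac{\lambda_0h_i}{2}\Big(h_i|\vt|^2-\log(1+h_i|\vt|^2)\Big)=O(h_i|\D|^2).
\end{equation}
In particular, if $\rho$ has bounded support, then $\hat\Pi$ is an $(\infty,2)$-equilibrium. On a uniform grid with step $h$,
\begin{equation}\label{leading}
G_\infty^\D(t_i,\bm x,y;\hat\Pi)=\Big(\frac{\gamma_1}{8}|\Psi(t_i,y)|^2+\frac{\lambda_0}{4}|\vt|^4\Big)h^3+O(h^4).
\end{equation}
\end{theorem}

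\begin{proof}
Take $m_k=\hat m(t_k,\cdot)$ in \eqref{reply} and use \eqref{Fsplit}. For $k>i$,
\[
\E_{t_i,y}\big[\Delta W_i\,\big(\psi(t_k,Y(t_k))\cdot\Delta Y_k\big)\big]=h_k\,\E_{t_i,y}\big[\Delta W_i\,\big(\vt\cdot\hat m(t_k,Y(t_k))\big)\big].
\]
These terms cancel in \eqref{reply}, leaving $b_i=\hat m(t_i,\cdot)+D_i$. With $s:=h_i|\vt|^2$, we also have
\[
\KL\Big(\cN\big(0,\tfrac{\lambda_0}{\gamma_1}I_d\big)\,\Big\|\,\cN(0,\Sigma_i)\Big)=\frac12\big(s-\log(1+s)\big).
\]
The equality in \eqref{gain} is now \eqref{loss}. The remaining claims follow from Lemma~\ref{lem:D} and the inequalities $s^2/2-s^3/3\le s-\log(1+s)\le s^2/2$.
\end{proof}

In the setting of \cite{HZ}, Theorem~\ref{thm:cubic} concerns the same pair $(\hat\Pi,\hat u_2)$ as \eqref{old}. It doubles the exponent and removes the ball. The factor $h_i$ in \eqref{gain} also shows that, for a prior with bounded support, the largest gains at all dates sum to at most $C|\D|^2$.

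\subsection{Optimality of the Exponent}\label{sec:optimal}
By \eqref{leading}, the cubic rate is sharp for $\hat\Pi$ when $\vt\neq0$. To rule out all other policies, we use the fact that a Markov policy does not know when the next trade will occur. Specifically, we compare two grids that differ by one point.

\begin{lemma}\label{lem:two}
Let $(\vt,\lambda_1)\ne(0,0)$ and $K\in(0,\infty]$. There are $c_0,\bar h>0$ with the following property. Let $h\le\bar h$, let $\D_1$ be a grid whose last step is $[T-h,T]$, and let $\D_2:=\D_1\cup\{T-h/2\}$. Then every Markov policy $\Pi$ satisfies
\[
\max_{j=1,2}\ \sup_{t_i\ge T-h,\ \bm x,\ y}G_K^{\D_j}(t_i,\bm x,y;\Pi)\ge c_0h^3.
\]
\end{lemma}

The main difficulty in the proof (Appendix~\ref{pf:two}) is that a wealth-dependent policy at $T-h/2$ can reward or punish the action taken at $T-h$. We show that this effect is too weak to reconcile the two grids. For uniqueness we need a stability estimate, proved in Appendix~\ref{pf:stab}.

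\begin{lemma}\label{lem:stab}
Suppose that all steps of $\D$ from $t_j$ onward equal $h$. Let $\Pi$ be wealth-independent, with $G_\infty^\D(\,\cdot\,;\Pi)\le h\eps^2$ at all dates $t_i\ge t_j$ and all states. Then $\cW_2(\Pi_{t_j}(y),\Pi^\D_{t_j}(y))\le C\eps$ for all $y$, where $C$ depends only on $\gamma_1$, $|\vt|$ and $T$.
\end{lemma}

\begin{theorem}\label{thm:optimal}
Let investor 2 use \eqref{hatu2}, and let $K\in(0,\infty]$.
\begin{itemize}
\item[(i)] If $(\vt,\lambda_1)\ne(0,0)$, then no Markov policy is a $(K,\kappa)$-equilibrium with $\kappa>2$. If, in addition, $\rho$ has bounded support, then a $(K,\kappa)$-equilibrium exists if and only if $\kappa\le2$.
\item[(ii)] If a wealth-independent Markov policy is a $(K,\kappa)$-equilibrium for some $\kappa>0$, then it equals $\hat\Pi$ at every $(t,y)\in[0,T)\times\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:two} with $\D_1$ uniform. A $(K,\kappa)$-equilibrium must satisfy $c_0h^3\le Ch^{1+\kappa}$ for arbitrarily small $h$, so $\kappa\le2$. The converse is Theorem~\ref{thm:cubic}.

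(ii) Fix $(t,y)$. Take a grid of mesh $h$ that contains $t$ and has step $h$ on $[t,T]$. For small $h$ we have $Ch^{1+\kappa}<\gamma_1hK^2/4$, so Lemma~\ref{lem:one}(ii) gives $G_\infty^\D\le Ch^{1+\kappa}$ at all dates from $t$ onward. By Lemma~\ref{lem:stab} and Theorem~\ref{thm:exact},
\[
\cW_2\big(\Pi_t(y),\hat\Pi_t(y)\big)\le C'h^{\kappa/2}+O(h).
\]
Now let $h\to0$.
\end{proof}

The exception in (i) is necessary: if $\vt=0$ and $\lambda_1=0$, the gain \eqref{gain} vanishes on every grid.

\section{A Follower Who Learns from Trades}\label{sec:bayes}
We now suppose that investor 2 knows investor 1's policy as a function of $\vt$. Let $\cG_t$ be generated by the prices and her actions up to and including time $t$. His criterion becomes
\begin{equation}\label{J2B}
\E[Z_2(T)\mid\cG_t]-\frac{\gamma_2}{2}\Var[Z_2(T)\mid\cG_t],
\end{equation}
so her future actions are no longer frozen. In this section, $d=1$, $\rho=\cN(\bar\vt,1/\tau_0)$, and $\D$ is uniform with step $h$.

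Define the deterministic functions
\begin{gather*}
\tau(s):=\tau_0+s+\frac{i+1}{\gamma_1\lambda_0}\quad\text{for }s\in[t_i,t_{i+1}),\qquad \Gamma(s):=\int_s^T\exp\Big(-2\int_s^{s'}\frac{du}{\tau(u)}\Big)ds',\\
\beta:=\frac1{\gamma_2}\Big(\frac1\tau-\frac{2\Gamma}{\tau^2}\Big),\qquad c:=\frac{\lambda_1}{2-\lambda_2}\beta.
\end{gather*}
We assume that
\begin{equation}\label{nondeg}
\jmath_i:=1+c(t_i)/\lambda_0\ne0\qquad\text{for }i=0,\dots,n-1.
\end{equation}
As $\beta$ does not depend on $\lambda_1$, this excludes at most $n$ values of $\lambda_1$. It excludes none if $2T\le\tau_0+1/(\gamma_1\lambda_0)$, since then $\beta\ge0$.

Both investors can compute the following statistic $U$, whatever actions are played. It starts from $U(0-):=\tau_0\bar\vt$ and follows $dU=dY$ between grid dates. When $a_i$ is observed, it is updated by
\begin{equation}\label{update}
\zeta_i:=\frac{a_i-c(t_i)U(t_i-)}{\jmath_i},\qquad U(t_i):=U(t_i-)+\frac{\zeta_i}{\lambda_0}.
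\end{equation}
Put $M:=U/\tau$, with $\tau(0-):=\tau_0$. Our candidate strategies are
\begin{align}
a_i&\sim\cN\Big(c(t_i)U(t_i-)+\jmath_i\frac{\vt}{\gamma_1},\ \jmath_i^2\frac{\lambda_0}{\gamma_1}\Big),\label{PiB}\\
u_2(s)&=\frac{2}{2-\lambda_2}\beta(s)U(s)+\frac{\lambda_2}{2-\lambda_2}u_1(s).\label{uB}
\end{align}
The next lemma, proved in Appendix~\ref{pf:bayes}, reduces both investors' problems to computations already made.

\begin{lemma}\label{lem:bayes}
Assume \eqref{nondeg}, and let investor 2 use \eqref{uB}.
\begin{itemize}
\item[(i)] Under \eqref{PiB}, the law of $\vt$ given $\cG_t$ is $\cN(M(t),1/\tau(t))$ for $t<T$. With $d\widehat W:=dY-M\,ds$,
\[
\gamma_2\big(Z_2(T)-Z_2(t)\big)=\Gamma(t)M(t)^2+\int_t^TM\,d\widehat W+\Xi_t,
\]
where $\E[\Xi_t\mid\cG_s]$ is deterministic whenever $s\ge t$ and $(t,s]$ contains no grid date.
\item[(ii)] Fix $\vt$ and the state just before $t_i$. If investor 1 uses any law in $\cP$ at $t_i$ and \eqref{PiB} afterwards, then $Z_1(T)=\zeta_iN+B$, where the square-integrable pair $(N,B)$ does not depend on $\zeta_i$. Moreover,
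\[
|\Var N-h|\le C_1h^2,\qquad|\E N-\vt h|\le C_2h^2,\qquad|\Cov(N,B)|\le C_2(1+|M(t_i-)|)h^2.
\]
The constants do not depend on $h$, $i$ or the state, and $C_1$ does not depend on $\vt$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:bayes}
Let $d=1$ and let $\rho$ be Gaussian. There is $\bar h>0$ such that the following holds on every uniform grid with step $h\le\bar h$ that satisfies \eqref{nondeg}.
\begin{itemize}
\item[(i)] Against \eqref{PiB}, the strategy \eqref{uB} satisfies \eqref{weak} for the criterion \eqref{J2B}.
\item[(ii)] Against \eqref{uB}, investor 1 gains at most $C(1+M(t_i-)^2)h^3$ from any deviation $\nu\in\cP$ from \eqref{PiB} at $t_i$. This includes the effect of the deviation on all later beliefs of investor 2. The constant $C$ depends only on the model data and $\vt$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The actions \eqref{PiB} do not depend on $u_2$. Take $\eps$ so small that $(t,t+\eps]$ contains no grid date. By Lemma~\ref{lem:bayes}(i), the extra wealth from a deviation on $[t,t+\eps)$ is uncorrelated with $\Xi_t$ given $\cG_t$. Hence \eqref{followergain} holds conditionally on $\cG_t$, with $M$ and $\beta U$ in place of $\theta$ and $\hat u$. This gives \eqref{weak}.

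(ii) By \eqref{nondeg}, $a_i\mapsto\zeta_i$ is an affine bijection, and it shifts the entropy by a constant. The entropies at later dates are deterministic. Investor 1 thus faces the problem of Lemma~\ref{lem:one} in the variable $\zeta_i$, for which \eqref{PiB} prescribes $\cN(\vt/\gamma_1,\lambda_0/\gamma_1)$. If $C_1\bar h\le1/2$, then Lemma~\ref{lem:bayes}(ii) gives $h/2\le Q\le3h/2$ and
\[
\Big|m^*-\frac{\vt}{\gamma_1}\Big|\le C(1+|M(t_i-)|)h,\qquad \Big|\frac{\E N^2}{h}-1\Big|\le Ch.
\]
The relative entropy in \eqref{loss} is $\frac12(s-1-\log s)$ with $s=\E N^2/h\ge1/2$, and is therefore at most $Ch^2$. The claim follows from \eqref{loss}.
\end{proof}

In this equilibrium, randomization conceals little. Since $\tau(t)\ge t/(\gamma_1\lambda_0h)$, the follower's posterior variance at time $t>0$ is at most $\gamma_1\lambda_0h/t$. Refining the grid thus reduces the leader's gain from deviation and also reveals her information faster.

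\begin{remark}
The Gaussian prior makes the map $a_i\mapsto\zeta_i$ affine. For other priors, its Jacobian would in general depend on the state and enter the entropy reward. We have no analogue of Theorem~\ref{thm:bayes} for the two-point prior, nor do we claim an exact equilibrium against a follower who learns from trades.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{pf:reg}
(i) Choose $R$ with $\rho(|v|\le R)>0$. Then $L(t,y)\ge C^{-1}e^{-R|y|}$ on $[0,T]\times\R^d$. Since $v\cdot y\le\eps_0|v|^2/2+|y|^2/(2\eps_0)$, condition \eqref{subG} gives
\[
\int e^{\eps_0|v|^2/2}\rho_{t,y}(dv)\le e^{C(1+|y|)^2}.
\]
By Markov's inequality, $\rho_{t,y}(|v|^2>C'(1+|y|)^2+s)\le e^{-\eps_0s/2}$ for $s\ge0$. So each moment of $\rho_{t,y}$ grows at most polynomially in $y$, uniformly in $t$. It is bounded if $\rho$ has bounded support. Every partial derivative of $\theta$ is a polynomial in these moments, which proves the claim for $\theta$.

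For $\bar\theta(t,y):=\E[\theta(T,y+W(T-t))]$, spatial derivatives pass under the expectation, and time derivatives are given by the heat equation. The claim for $\hat u$ follows from \eqref{hatu}.

(ii) Let $\cL_0:=\partial_t+\frac12\sum_j\partial^2_{y_j}$. From $\cL_0L=0$ we get
\begin{equation}\label{logL}
\cL_0\log L=-\tfrac12|\theta|^2.
\end{equation}
Hence $\cL_0g=-|\theta|^2/\gamma_2$ and $g(T,\cdot)=0$. It\^o's formula along a Brownian motion gives the representation of $g$. Along $Y$, it gives
\[
\int_t^T\nabla g\cdot dY=-g(t,y)+\frac1{\gamma_2}\int_t^T|\theta|^2\,ds.
\]
Subtracting this from $\gamma_2^{-1}\int_t^T\theta\cdot dY$ yields \eqref{decomp}.

\subsection{Proof of Lemma~\ref{lem:one}}\label{pf:one}
(i) Write $m=\fm^\nu$. The variable $(A-m)\cdot N$ has mean zero given $(N,B)$, so
\[
\Var[A\cdot N+B]=\Var[m\cdot N+B]+\int a^\top\E[NN^\top]a\ \nu^\circ(da).
\]
Consequently,
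\[
\Phi(\nu)=\Big(\E[m\cdot N+B]-\frac{\gamma_1}{2}\Var[m\cdot N+B]\Big)+\lambda_0h\Big(H(\nu^\circ)-\frac12\int a^\top(\Sigma^*)^{-1}a\ \nu^\circ(da)\Big).
\]
The first bracket is quadratic in $m$, with Hessian $-\gamma_1Q$ and maximizer $m^*$. The second is a constant minus $\KL(\nu^\circ\|\cN(0,\Sigma^*))$. This proves (i).

(ii) Talagrand's inequality \cite{Ta} states that $\cW_2^2(\nu,\cN(0,I_d))\le2\KL(\nu\|\cN(0,I_d))$. Here $\Sigma^*\le(\lambda_0/\gamma_1)I_d$, so a linear change of variables gives
\[
\cW_2^2\big(\nu^\circ,\cN(0,\Sigma^*)\big)\le\frac{2\lambda_0}{\gamma_1}\KL\big(\nu^\circ\|\cN(0,\Sigma^*)\big).
\]
Since $\cW_2^2(\nu,\nu^*)=|m-m^*|^2+\cW_2^2(\nu^\circ,\cN(0,\Sigma^*))$, the first bound follows from \eqref{loss}.

For the second bound, we may assume that $\ell(\nu)>0$ and $K<\infty$. For $s\in[0,1]$, let $\nu_s\in\cP$ have mean $(1-s)m+sm^*$ and centered law $(1-s)\nu^\circ+s\,\cN(0,\Sigma^*)$. Both terms of \eqref{loss} are convex along this path, so $\ell(\nu_s)\le(1-s)\ell(\nu)$. Convexity of $\cW_2^2$ under mixtures gives
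\[
\cW_2^2(\nu,\nu_s)\le s\,\cW_2^2(\nu,\nu^*)\le\frac{2s\ell(\nu)}{\gamma_1h}.
\]
Take $s=\min\{1,\gamma_1hK^2/(4\ell(\nu))\}$. Then $\cW_2(\nu,\nu_s)<K$ and $\Phi(\nu_s)-\Phi(\nu)\ge s\ell(\nu)$, as required.

\subsection{Proof of Lemma~\ref{lem:D}}\label{pf:D}
{\bf Step 1:} Estimate a single interval. Put $P_{t,s}f(y):=\E_{t,y}[f(s,Y(s))]$. This operator commutes with $\nabla$ and preserves bounds of the form in Remark~\ref{rem:O}. For $f$ equal to $\psi$, $\phi$ or any of their derivatives, Lemma~\ref{lem:reg}(i) justifies Dynkin's formula
\begin{equation}\label{dynkin}
P_{t,s}f=f(t,\cdot)+\int_t^sP_{t,u}\cL f\,du=f(t,\cdot)+(s-t)\cL f(t,\cdot)+O((s-t)^2).
\end{equation}
Define $\mathsf r_k(y):=\E_{t_k,y}[R_k]$ and $\mathsf c_k(y):=h_k^{-1}\E_{t_k,y}[\Delta W_kR_k]$. Write $dY=\vt\,ds+dW$. It\^o's isometry and Gaussian integration by parts give
\begin{align*}
\mathsf r_k&=\int_{t_k}^{t_{k+1}}\big(P_{t_k,s}\phi-\phi(t_k,\cdot)\big)\,ds,\\
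\mathsf c_k&=\frac1{h_k}\int_{t_k}^{t_{k+1}}\Big(P_{t_k,s}\psi-\psi(t_k,\cdot)+(s-t_k)P_{t_k,s}\nabla\phi\Big)\,ds.
\end{align*}
By \eqref{dynkin},
\begin{equation}\label{local}
\nabla\mathsf r_k=\frac{h_k^2}{2}\cL\nabla\phi(t_k,\cdot)+O(h_k^3),\quad \mathsf c_k=\frac{h_k}{2}(\cL\psi+\nabla\phi)(t_k,\cdot)+O(h_k^2),\quad\nabla\mathsf c_k=O(h_k).
\end{equation}

{\bf Step 2:} Sum over the intervals. For $k>i$, we have $\E[R_k\mid\cF_{t_k}]=\mathsf r_k(Y(t_k))$ and $\E[\Lambda_kR_k\mid\cF_{t_k}]=(\mathsf r_k-h_k\vt\cdot\mathsf c_k)(Y(t_k))$. We integrate by parts in $\Delta W_i$, holding the other increments fixed. This produces a factor $h_i$, and we obtain
\begin{align}
D_i(y)&=\mathsf c_i(y)+\sum_{k>i}\E_{t_i,y}\big[\nabla\mathsf r_k(Y(t_k))\big],\label{Dsum}\\
\widetilde D_i(y)&=\mathsf c_i(y)+\sum_{k>i}\E_{t_i,y}\Big[\nabla(\mathsf r_k-h_k\vt\cdot\mathsf c_k)(Y(t_k))\prod_{i<j<k}(1-\vt\cdot\Delta W_j)\Big].\label{Dtsum}
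\end{align}
The product has second moment $\prod_{i<j<k}(1+h_j|\vt|^2)\le e^{|\vt|^2T}$. By \eqref{local} and the Cauchy--Schwarz inequality, the $k$th summand in either sum is $O(h_k^2)$. Since $\sum_kh_k^2\le T|\D|$, part (i) follows. If $\vt=0$, the sum in \eqref{Dtsum} vanishes, which proves (iii).

On a uniform grid, \eqref{local} shows that the sum in \eqref{Dsum} equals
\[
\frac h2\sum_{k>i}h\,P_{t_i,t_k}\cL\nabla\phi+O(h^2)=\frac h2\int_{t_i}^TP_{t_i,s}\cL\nabla\phi\,ds+O(h^2),
\]
because the integrand has an $O(1)$ derivative in $s$. By \eqref{dynkin}, the integral equals $P_{t_i,T}\nabla\phi-\nabla\phi(t_i,\cdot)$. Adding $\mathsf c_i$ gives (ii).

\subsection{Proof of Lemma~\ref{lem:two}}\label{pf:two}
Put $t:=T-h$ and $t':=T-h/2$. We work from the state $(t,\bm 0,y_0)$, with $y_0$ chosen in Step 1. Constants may depend on $y_0$ but not on $h$ or $\Pi$, and $h$ is always small. Let $\nu_j:=\Pi^{\D_j}_t(y_0)$ for $j=1,2$.

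{\bf Step 1:} Separate the two exact equilibria. We claim that, for a suitable $y_0$ and some $c_1>0$,
\begin{equation}\label{sep}
\cW_2(\nu_1,\nu_2)\ge c_1h.
\end{equation}
Suppose first that $\vt\ne0$. The standard deviations of $\nu_1$ and $\nu_2$ in the direction of $\vt$ are $\sqrt{\lambda_0/\gamma_1}$ times $(1+h|\vt|^2)^{-1/2}$ and $(1+h|\vt|^2/2)^{-1/2}$. Their difference is a lower bound for $\cW_2$, so any $y_0$ will do.

Suppose now that $\vt=0$ and $\lambda_1>0$. By Theorem~\ref{thm:exact} and Lemma~\ref{lem:D}(iii), the two means differ by $\frac h4\cL\psi(T,y_0)+O(h^2)$. By \eqref{hatu} and \eqref{logL},
\[
\cL\psi=\frac{\lambda_1}{(2-\lambda_2)\gamma_2}(\nabla\theta)\theta.
\]
The matrix $\nabla\theta(T,y)$ is the covariance of $\rho_{T,y}$. Since $\rho_{T,y}$ is equivalent to $\rho$, the range $V$ of this matrix does not depend on $y$, and $V\ne\{0\}$. If $(\nabla\theta)\theta$ vanished identically at time $T$, then $\theta(T,\cdot)$ would take values in $V^\perp$. The range of its derivative would then lie in $V^\perp$, a contradiction. So we can choose $y_0$ with $\cL\psi(T,y_0)\ne0$, and \eqref{sep} follows.

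{\bf Step 2:} Use the last step of each grid. Let $\eta$ be the quantity to be bounded from below. We may assume that $\eta\le h^3<\gamma_1hK^2/8$. No decision follows the last step of a grid, so Lemma~\ref{lem:one}(ii) applies there to any policy. It shows that the loss \eqref{loss} of $\Pi$ on that step is at most $\eta$ at every state.

For $\D_1$ and $\nu:=\Pi_t(\bm0,y_0)$, this gives
\begin{equation}\label{near1}
\cW_2^2(\nu,\nu_1)+\KL(\nu^\circ\|\nu_1^\circ)\le C\eta/h\le Ch^2.
\end{equation}
By Theorem~\ref{thm:exact}, the means and covariances of $\nu_1$ and $\nu_2$ are within $Ch$ of those of $\hat\Pi_t(y_0)$. Hence $\cW_2(\nu,\nu_2)\le Ch<K$, and $\nu$ and $\nu_2$ have bounded second moments. The Hellinger distance $\mathsf H(\nu,\nu'):=\|\sqrt\nu-\sqrt{\nu'}\|_{L^2}$ satisfies $\mathsf H^2\le\KL$. Comparing both $\nu$ and $\nu_2$ with the translate of $\nu_1$ that has mean $\fm^\nu$, we get
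\begin{equation}\label{hell}
\mathsf H(\nu,\nu_2)\le Ch.
\end{equation}

For $\D_2$, let $\ell'\in[0,\eta]$ be the loss of $\Pi$ at $t'$, as a function of the state. Define also
\[
e:=\frac h2\,\vt\cdot\big(\fm^{\Pi_{t'}}-\fm^{\Pi^{\D_2}_{t'}}\big).
\]
By \eqref{loss}, $|e|\le C\sqrt{h\eta}$ at every state. The bound on $\ell'$ also shows that $\Pi_{t'}$ has bounded entropy and an $O(1)$ second moment. Thus every deviation at $t$ satisfies \eqref{adm}.

{\bf Step 3:} Bound the influence of $\Pi_{t'}$ on the choice at $t$. For $\nu'\in\{\nu,\nu_2\}$, let $J(\nu')$ and $J^*(\nu')$ be the values of $\nu'\oplus\Pi$ and $\nu'\oplus\Pi^{\D_2}$ on $\D_2$. Let $A\sim\nu'$ be the action at $t$, and let $\bar Z:=\E[Z_1(T)\mid\cF_{t'}]$ under $\nu'\oplus\Pi^{\D_2}$. Under $\nu'\oplus\Pi$, this conditional mean is $\bar Z+e$. The law of total variance gives
\begin{equation}\label{JJ}
J(\nu')-J^*(\nu')=-\E[\ell']-\gamma_1\Cov(\bar Z,e)-\frac{\gamma_1}{2}\Var(e).
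\end{equation}
By \eqref{Z1}, $\bar Z=A\cdot(Y(t')-y_0)+\bar Z_0$, where $\bar Z_0$ is independent of $A$ and $|\E\bar Z_0|+\E\bar Z_0^2\le Ch$. Therefore $|\E\bar Z|\le Ch$ and $\E[\bar Z^2\mid A]\le Ch(1+|A|)^2$. Let $f(a)$ be the expectation of $\bar Ze$ when the action at $t$ is $a$. This function does not depend on $\nu'$, and $|f(a)|\le Ch\sqrt\eta\,(1+|a|)$. From \eqref{JJ} and $\eta\le h^3$,
\[
\Big|J(\nu')-J^*(\nu')+\gamma_1\int f\,d\nu'\Big|\le\eta+Ch\sqrt{h\eta}+Ch\eta\le Ch^{3/2}\sqrt\eta.
\]
By the Cauchy--Schwarz inequality and \eqref{hell},
\[
\Big|\int f\,d(\nu-\nu_2)\Big|\le\mathsf H(\nu,\nu_2)\Big(2\int f^2\,d(\nu+\nu_2)\Big)^{1/2}\le Ch^2\sqrt\eta.
\]
Finally, $J(\nu_2)-J(\nu)\le\eta$, because $\cW_2(\nu,\nu_2)<K$. These three bounds yield
\begin{equation}\label{near2}
J^*(\nu_2)-J^*(\nu)\le Ch^{3/2}\sqrt\eta.
\end{equation}

{\bf Step 4:} Conclude. The policy $\Pi^{\D_2}$ is wealth-independent, so Lemma~\ref{lem:one} applies to $J^*$, whose maximizer is $\nu_2$. By \eqref{near2}, $h\,\cW_2^2(\nu,\nu_2)\le Ch^{3/2}\sqrt\eta$. Together with \eqref{sep} and \eqref{near1}, this gives
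\[
c_1^2h^3\le2h\,\cW_2^2(\nu,\nu_1)+2h\,\cW_2^2(\nu,\nu_2)\le Ch^{3/2}\sqrt\eta.
\]
Hence $\eta\ge c_0h^3$.

\subsection{Proof of Lemma~\ref{lem:stab}}\label{pf:stab}
Let $m_i$ be the mean of $\Pi_{t_i}$, and let $b_i$ be given by \eqref{reply}. Put $\eps':=\eps\sqrt{2/\gamma_1}$. By Lemma~\ref{lem:one}(ii), for $i\ge j$ and all $y$,
\begin{equation}\label{resid}
|m_i-b_i|\le\eps',\qquad\cW_2\big(\Pi_{t_i}^\circ,\cN(0,\Sigma_i)\big)\le\eps'.
\end{equation}
Set $w_i:=m_i-m_i^\D$. Subtracting \eqref{reply} for $\Pi^\D$ from \eqref{reply} for $\Pi$ gives
\[
w_i(y)=(m_i-b_i)(y)-\sum_{k>i}\E_{t_i,y}\big[\Delta W_i\,\big(\vt\cdot w_k(Y(t_k))\big)\big].
\]
Since $\E_{t_i,y}[\Delta W_i\mid Y(t_k)]=h\,(W(t_k)-W(t_i))/(t_k-t_i)$, we obtain
\[
\|w_i\|_\infty\le\eps'+|\vt|\sum_{k>i}\frac{h}{\sqrt{t_k-t_i}}\,\|w_k\|_\infty.
\]
Let $\omega:=1+4\pi|\vt|^2$. The function $s^{-1/2}e^{-\omega s}$ is decreasing, so
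\[
|\vt|\sum_{k>i}\frac{h\,e^{-\omega(t_k-t_i)}}{\sqrt{t_k-t_i}}\le|\vt|\int_0^\infty\frac{e^{-\omega s}}{\sqrt s}\,ds=|\vt|\sqrt{\pi/\omega}\le\frac12.
\]
Backward induction now gives $\|w_i\|_\infty\le2\eps'e^{\omega(T-t_i)}$. Combined with the second bound in \eqref{resid}, this proves the lemma.

\subsection{Proof of Lemma~\ref{lem:bayes}}\label{pf:bayes}
(i) Under \eqref{PiB} and given $\vt$, the variables $\zeta_i$ are i.i.d.\ with law $\cN(\vt/\gamma_1,\lambda_0/\gamma_1)$, and they are independent of $W$. By \eqref{nondeg} and \eqref{update}, $\cG_t$ is generated by the path of $Y$ up to $t$ and the $\zeta_i$ with $t_i\le t$. As a function of $\vt$, the likelihood of $\zeta_i$ is proportional to $\exp(\vt\zeta_i/\lambda_0-\vt^2/(2\gamma_1\lambda_0))$. The posterior density is therefore proportional to $\exp(\vt U(t)-\vt^2\tau(t)/2)$. In particular, $\widehat W$ is the innovation Brownian motion for $(\cG_t)$.

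Between grid dates, we have $dM=\tau^{-1}d\widehat W$ and $\Gamma'=-1+2\Gamma/\tau$. Also, by \eqref{uB},
\[
\gamma_2\,dZ_2=(1-2\Gamma/\tau)M\,(M\,ds+d\widehat W).
\]
It\^o's formula then gives $d(\Gamma M^2)+\gamma_2\,dZ_2=\Gamma\tau^{-2}ds+M\,d\widehat W$ between grid dates. As $\Gamma$ is continuous and $\Gamma(T)=0$, the stated identity holds with
\[
\Xi_t=\int_t^T\frac{\Gamma}{\tau^2}\,ds+\sum_{t<t_k<T}\Gamma(t_k)\big(M(t_k)^2-M(t_k-)^2\big).
\]
By the law of total variance, $M(t_k)^2-M(t_k-)^2$ has conditional mean $1/\tau(t_k-)-1/\tau(t_k)$ given $\cG_{t_k-}$. This is deterministic, which proves (i).

(ii) By \eqref{update}, $a_k=\zeta_k+c(t_k)U(t_k)$ for any action $a_k$. Hence, on $[t_k,t_{k+1})$,
\[
dZ_1(s)=\big(\zeta_k+c(t_k)U(t_k)-c(s)U(s)\big)\,dY(s).
\]
For $s\ge t_i$, write $U(s)=\widetilde U(s)+\zeta_i/\lambda_0$, where
\[
\widetilde U(s):=U(t_i-)+Y(s)-Y(t_i)+\frac1{\lambda_0}\sum_{t_i<t_k\le s}\zeta_k.
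\]
The $\zeta_k$ with $k>i$ remain i.i.d.\ with law $\cN(\vt/\gamma_1,\lambda_0/\gamma_1)$, independent of $\zeta_i$ and $W$. For $s\in[t_k,t_{k+1})$ with $k\ge i$, define
\begin{gather*}
\varphi(s):=\frac{c(s)-c(t_k)}{\lambda_0},\qquad f(s):=1_{\{k=i\}}-\varphi(s),\\
\xi(s):=\zeta_k1_{\{k>i\}}-\lambda_0\varphi(s)\widetilde U(t_k)-c(s)\big(Y(s)-Y(t_k)\big).
\end{gather*}
Then $Z_1(T)=\zeta_iN+B$, with $N:=\int_{t_i}^Tf\,dY$ and $B:=Z_1(t_i)+\int_{t_i}^T\xi\,dY$. Neither $N$ nor $B$ involves $\zeta_i$.

The function $c$ is bounded uniformly in $h$, because $\Gamma\le T$ and $\tau\ge\tau_0$. Between grid dates, $\Gamma'=-1+2\Gamma/\tau$ gives $\beta'=1/(\gamma_2\tau^2)$. Since $\tau\ge(k+1)/(\gamma_1\lambda_0)$ on $[t_k,t_{k+1})$, we have $0\le\varphi\le Ch/(k+1)^2$ there. Summing over $k$ yields
\begin{equation}\label{fbounds}
\int_{t_i}^T\varphi\,ds\le Ch^2,\qquad\int_{t_i}^T|f|\,ds\le Ch,\qquad\int_{t_{i+1}}^T|f|\,ds\le Ch^2,
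\end{equation}
with $C$ independent of $\vt$. The bounds on $\E N=\vt\int f\,ds$ and $\Var N=\int f^2\,ds$ follow.

It remains to bound
\[
\Cov(N,B)=\int_{t_i}^Tf(s)\,\E[\xi(s)]\,ds+\vt\int_{t_i}^T\E\Big[\xi(s)\int_{t_i}^Tf\,dW\Big]\,ds.
\]
Let $\bar M:=1+|M(t_i-)|$. As $\tau(t_i-)\le C(i+1)$, we have $|\E\widetilde U(t_k)|\le C(k+1)\bar M$. Thus $|\E\xi|\le Ch\bar M$ on $[t_i,t_{i+1})$, and $|\E\xi|\le C\bar M$ afterwards. By \eqref{fbounds}, the first integral is at most $Ch^2\bar M$ in absolute value. For $s\in[t_k,t_{k+1})$, the second integrand equals
\[
-\lambda_0\varphi(s)\int_{t_i}^{t_k}f\,du-c(s)\int_{t_k}^sf\,du.
\]
Its integral over $[t_i,T]$ is therefore at most $C\big(h+\int\varphi\big)\int|f|\le Ch^2$ in absolute value. This completes the proof.

\small
\begin{thebibliography}{99}
\bibitem{BC} S.~Basak and G.~Chabakauri, \emph{Dynamic mean-variance asset allocation}, Rev. Financ. Stud., 23 (2010), pp.~2970--3016.
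\bibitem{BGP} A.~Bismuth, O.~Gu\'eant, and J.~Pu, \emph{Portfolio choice, portfolio liquidation, and portfolio transition under drift uncertainty}, arXiv:1611.07843.
\bibitem{BKM} T.~Bj\"ork, M.~Khapko, and A.~Murgoci, \emph{On time-inconsistent stochastic control in continuous time}, Finance Stoch., 21 (2017), pp.~331--360.
\bibitem{Cz} C.~Czichowsky, \emph{Time-consistent mean-variance portfolio selection in discrete and continuous time}, Finance Stoch., 17 (2013), pp.~227--271.
\bibitem{DDJ} M.~Dai, Y.~Dong, and Y.~Jia, \emph{Learning equilibrium mean-variance strategy}, Math. Finance, 33 (2023), pp.~1166--1212.
\bibitem{De} S.~Desmettre, \emph{Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions}, arXiv:2610.18376.
\bibitem{DWZ} J.~Dong, Z.~Wang, and Z.~Zhou, \emph{Weak $\tilde\varepsilon$-equilibria for time-inconsistent control in continuous-time}, arXiv:2612.36342.
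\bibitem{EKV} E.~Ekstr\"om, I.~Karatzas, and J.~Vaicenavicius, \emph{Bayesian sequential least-squares estimation for the drift of a Wiener process}, arXiv:1901.05410.
\bibitem{FS} H.~F\"ollmer and M.~Schweizer, \emph{Hedging by sequential regression: an introduction to the mathematics of option trading}, ASTIN Bull., 18 (1988), pp.~147--160.
\bibitem{HS} Y.-J.~Huang and L.-H.~Sun, \emph{Partial information in a mean-variance portfolio selection game}, arXiv:2312.04045.
\bibitem{HZ} Y.-J.~Huang and S.~Zhu, \emph{Mean-variance Stackelberg games with asymmetric information}, arXiv:2509.03669, version of October 2026.
\bibitem{JOZ} Y.~Jia, D.~Ouyang, and Y.~Zhang, \emph{Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning}, arXiv:2503.09981.
\bibitem{Ky} A.~S.~Kyle, \emph{Continuous auctions and insider trading}, Econometrica, 53 (1985), pp.~1315--1335.
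\bibitem{Ta} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996), pp.~587--600.
\bibitem{WZZ} H.~Wang, T.~Zariphopoulou, and X.~Y.~Zhou, \emph{Reinforcement learning in continuous time and space: a stochastic control approach}, J. Mach. Learn. Res., 21 (2020), paper 198.
\end{thebibliography}

\end{document}
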